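# How Many Goods Does an Oligopolist Design? Product Lines under Characteristics-Based Linear Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

Firms design as many goods as they wish, at firm-specific quadratic attribute costs, and then compete in prices. Demand is the characteristics-based linear system of Rodrigues (2026a), without demand shocks or corner solutions. We show that, with $F$ firms, no best response contains more than $F$ linearly independent goods, however many attributes there are. Under quantity competition the bound is one. The bound $F$ is sharp: any line lengths between $1$ and $F$, summing to at most the number of attributes, occur in the unique pure equilibrium on an open set of parameters. With at least $F^2$ attributes, there is also an open set on which every graph on the firms yields an equilibrium. In these equilibria, goods of different firms are gross substitutes, and consumer and total surplus rise with the number of goods.

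**JEL**: D43, D85, L13.

**Keywords**: linear demand, product design, product lines, multi-product oligopoly, network formation.

## 1 Introduction

Take a firm that can launch any number of goods and choose the attributes of each. It serves a representative consumer, so it has no types to screen. Alone in the market, it needs only one good. Now give it rivals with the same freedom. How many goods does it want?

The question arises from Rodrigues (2026a), where attributes determine both the value of goods and how closely they compete. That paper studies a multi-product monopolist, which gains nothing from a second design, and oligopolists restricted to one good each. The monopoly result suggests that the restriction is harmless. We show that it can bind, and determine by how much.

Call the number of linearly independent goods a firm offers the *length* of its line. We use the deterministic version of the model, ignore corner solutions as it does, and let attribute costs differ across firms. There are three main findings.

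First, with $F$ price-setting firms, an optimal line has length at most $F$. It is equivalent to one good that makes all the firm's sales and at most $F-1$ goods that sell nothing. The firm pays for the latter because they make its rivals' demand more elastic. Under quantity competition, or if prices are set before rival designs are seen, one good suffices.

Second, given enough attributes, there is no other restriction on length. Any lengths between $1$ and $F$, summing to at most the number of attributes, occur in the unique pure equilibrium on an open set of parameters. The largest number of attribute dimensions that $F$ firms can span in equilibrium is therefore exactly $F^2$.

Third, long lines do not require rival goods to be complements. With at least $F^2$ attributes, a single market can have an equilibrium for every graph on the firms, with all rival goods gross substitutes. Each firm offers one good plus one per neighbour. Of these equilibria, the one with single-product firms is the worst for consumers and for total surplus.

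Section 2 discusses earlier work and Section 3 presents the model. Section 4 bounds optimal lines, and Section 5 constructs equilibria that attain the bound. Section 6 gives a numerical example and Section 7 concludes.

## 2 Literature Review

The closest work is Rodrigues (2026a). Its Proposition 4 states that a monopolist with common attribute costs does not differentiate horizontally, which is the case $F=1$ of our bound. That paper belongs to a line of work that builds on Lancaster (1966) and on the hedonic linear demand of Pellegrino (2025). Voelkening (2026) studies design in a Cournot duopoly. Miyashita (2026) compares a multi-product monopolist with single-product Cournot firms. In all three design models each oligopolist has one good. Rodrigues (2026b) points to product portfolio games as an application of linear demand. To our knowledge, the length of oligopolists' lines in this framework has not been studied.

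Other theories of product lines rest on entry deterrence (Schmalensee, 1978), screening (Champsaur and Rochet, 1989; Johnson and Myatt, 2003), or demand for variety (Anderson and de Palma, 1992). Competition often shortens lines. In Raubitschek (1987), goods per firm fall with the number of firms, and in Martinez-Giralt and Neven (1988) duopolists forgo a second location. Here only competition can make a line longer than one, and the number of firms is the exact ceiling.

The mechanism has several precedents. In Singh and Vives (1984), firms prefer to commit to prices when goods are complements and to quantities when they are substitutes. In Farrell and Katz (2000), a firm enters a complementary market to squeeze its suppliers. Untraded contracts support equilibria in Attar, Mariotti, and Salanié (2011), and otherwise redundant securities change price impact in Rostek and Yoon (2025). Our contribution is to count the costly goods a firm will create for such a purpose.

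On the technical side, the compression in Proposition 1 is the Nyström approximation of a positive semidefinite matrix (Williams and Seeger, 2001). Our regularity condition is a local form of the diagonal strict concavity of Rosen (1965).

## 3 Theoretical Framework

### 3.1 Setup

There are $F$ firms and $K$ attributes. Firm $f$ first chooses any finite number of goods. Their attribute vectors, unrestricted in sign, are the rows of a matrix $S_f$. Designing a good $s$ costs $\frac12 s'C_fs$, with $C_f$ positive definite. Production is costless. Firms then observe all designs and set prices simultaneously.

Let $S$ stack the $S_f$. Demand is $q=M^{-1}(\delta+\phi p)$, with $\delta=Sb$ and $M=I+S\Gamma S'$. Here $b$ is attribute utility, $\Gamma$ is the positive diagonal salience matrix, and $\phi<0$. As in the oligopoly analysis of Rodrigues (2026a), we omit demand shocks and use this linear formula in every subgame.

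Replace $s$, $b$, $p$ and $C_f$ by $\Gamma^{1/2}s$, $\Gamma^{-1/2}b$, $|\phi|p$ and $|\phi|\Gamma^{-1/2}C_f\Gamma^{-1/2}$. We may then take $\Gamma=I$ and $\phi=-1$, so that

$$p=Sb-Mq,\qquad M=I+SS'. \tag{1}$$

Revenue $R_f=p_f'q_f$ is strictly concave in $p_f$. Its first-order condition is $q_f=\Omega_fp_f$, where $\Omega_f$ is firm $f$'s diagonal block of $M^{-1}$. With $D=\operatorname{diag}(\Omega_f^{-1})$, the unique price equilibrium is given by

$$(M+D)q=\delta,\qquad p=Dq. \tag{2}$$

An *equilibrium* is a pure Nash equilibrium of the design stage, with prices given by (2). Revenues are nonnegative and sum to at most $\|b\|^2/4$. Consumer surplus is $CS=\frac12q'Mq$. Matrix norms are Frobenius norms.

### 3.2 Product Lines in Attribute Space

Write $G_f=S_f'S_f$ and $A_f=I+\sum_{j\ne f}G_j$. Firm $f$'s design cost is $\frac12\operatorname{tr}(C_fG_f)$. The lemmas are proved in the Appendix.

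***Lemma 1**: The system*

$$\lambda=b-\sum_jG_ju_j,\qquad \lambda=2u_f+m_f,\qquad A_fm_f=G_fu_f\quad(f=1,\dots,F) \tag{3}$$

*has a solution $\lambda,u_f,m_f\in\mathbb R^K$. For any solution, the price equilibrium is $q_f=S_fu_f$ and $p_f=S_f(u_f+m_f)$. Moreover,*

$$R_f=(u_f+m_f)'G_fu_f,\qquad CS=\tfrac12\sum_fu_f'G_fu_f+\tfrac12\|b-\lambda\|^2 .$$

A line thus affects payoffs only through $G_f$. We identify lines with the same $G_f$, and uniqueness of equilibrium is meant in this sense. The *length* of a line is $\operatorname{rank}G_f$, the least number of goods with which it can be offered.

Replacing $S_f$ by $OS_f$, with $O$ orthogonal, preserves $G_f$ and sends $(q_f,p_f)$ to $(Oq_f,Op_f)$. A line of length $r$ with $q_f\neq0$ therefore has two useful forms, each with $r$ goods.

In the first, $q_f$ lies on a coordinate axis. One *flagship* makes all the sales, and $r-1$ *standby goods* have zero demand at their prices.

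In the second, all prices and sales are strictly positive. To see this, note that $p_f'q_f>0$, so both vectors can be rotated into the open positive quadrant of the first two coordinates. If $r>2$, a small further rotation in the plane of $(1,0,\dots,0)$ and $(0,0,1,\dots,1)$ makes the other coordinates positive. If $r=1$, a change of sign suffices.

## 4 Optimal Product Lines under Multi-Product Firm Pricing

### 4.1 General Case

***Proposition 1**: Fix any designs of firm $f$'s rivals.*

*(i) Any line of length greater than $F$ can be replaced by a strictly cheaper line of length at most $F$, without changing consumer surplus or any firm's revenue. Hence every best response has length at most $F$, and every equilibrium has $\operatorname{rank}S\le F^2$.*

*(ii) If firms set quantities in the second stage, or choose designs and prices simultaneously, every best response has length at most one.*

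*Proof*: (i) Take a solution of (3). The matrix $G_f$ enters (3) only through its products with the $F$ vectors $u_f$ and $m_j$, $j\ne f$. Let $P$ be the orthogonal projection onto the span of $S_fu_f$ and the $S_fm_j$, $j\neq f$. Replace $S_f$ by $PS_f$.

The new matrix $\tilde G_f=S_f'PS_f$ has rank at most $F$ and agrees with $G_f$ on those $F$ vectors. The old solution therefore still solves (3). By Lemma 1, revenues and consumer surplus are unchanged.

The cost saving is $\frac12\operatorname{tr}\big(C_fS_f'(I-P)S_f\big)$. It is strictly positive unless $PS_f=S_f$, and that equality implies a length of at most $F$.

(ii) Under quantity competition the first-order condition is $p_f=(I+S_fS_f')q_f$. Lemma 1 and its proof then hold with every $A_f$ replaced by $I$. Only $G_fu_f$ enters the system, so we can project onto $S_fu_f$ alone.

Under simultaneous choice, let $P$ project onto $q_f$, and replace $(S_f,p_f)$ by $(PS_f,Pp_f)$. The same $q$ solves (1) at unchanged rival prices. Revenue is unchanged, and cost falls unless the length was at most one. $\square$

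### 4.2 Single-Product Rivals

Suppose each rival has one good, with positive sales. Call rival $j$ a *complementor* of $f$ if $\eta_j=\partial R_f/\partial\tau_j<0$. Here $\tau_j$ is a unit tax on $j$'s good, evaluated at zero, with designs fixed and all prices adjusting.

***Proposition 2**: If firm $f$ plays a best response and every rival has one good with positive sales, then $f$'s line has length at most one plus its number of complementors.*

*Proof*: Let the length be $r\ge2$, and let the rows of $Z$ be the $r-1$ standby goods. Their sales are $Zu_f=0$. For a vector $h\ne0$, replace $Z$ by $(I+thh')^{1/2}Z$, with $t$ near zero. This adds $tzz'$ to $G_f$, where $z=Z'h\ne0$.

With taxes, the equilibrium condition is $\delta-(M+D)q-\tau=0$. Hold $q$ fixed and vary $t$. Since $S_f'q_f$ does not change, the rows belonging to $f$ remain $2S_fu_f-2q_f=0$. Revenue $q_f'\Omega_f^{-1}q_f$ does not change either.

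In row $j$, only $\Omega_j^{-1}=1+s_j'A_j^{-1}s_j$ changes (see the proof of Lemma 1). That row has derivative $q_j(z'A_j^{-1}s_j)^2$. To first order, the redesign thus acts as a subsidy of this size to each rival. Optimality requires

$$-\sum_{j\ne f}\eta_jq_j\,(z'A_j^{-1}s_j)^2=\tfrac12z'C_fz>0 .$$

The vector $z$ ranges over a space of dimension $r-1$. If there were fewer than $r-1$ complementors, some such $z\ne0$ would be orthogonal to $A_j^{-1}s_j$ for all of them. The left side would then be nonpositive, a contradiction. $\square$

### 4.3 Discussion

A firm delivers one bundle of attributes to the consumer, and one good can carry that bundle. A further good matters because the consumer could turn to it if a rival changed its prices. This lowers the rival's markup, which helps the firm when the rival is a complementor.

The bound counts rival firms, however many goods they sell. All of rival $j$'s markups are summarised by the single vector $m_j$, so one standby good per rival is enough to reproduce the effect of any line.

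## 5 Equilibrium Product Lines under Heterogeneous Attribute Costs

### 5.1 Nearly Exclusive Attributes

We now show that the bound is attained. We first confine each firm to a few design directions, nearly orthogonal to those of its rivals. We then remove this restriction.

Give firm $f$ a set $\mathcal N_f$ of rivals, and let $r_f=1+|\mathcal N_f|$, with $\sum_fr_f\le K$. Index the coordinates of $\mathbb R^{r_f}$ by $\{0\}\cup\mathcal N_f$. Let $e$ be the unit vector of coordinate $0$, and let $\mathbf e$ stack these vectors across firms. Let $e_{fj}$ be the unit vector of coordinate $j$, or zero if $j\notin\mathcal N_f$.

Given scalars $\theta,\chi$, define a symmetric block matrix $B$ by $B_{ff}=0$ and

$$B_{fj}=\theta\,ee'+e_{fj}e'+e\,e_{jf}'+\chi\,e_{fj}e_{jf}'\qquad(j\ne f).$$

For small $\kappa>0$ we have $I+\kappa B\succ0$. We can therefore choose $T=[T_1\cdots T_F]$, with $T_f$ of size $K\times r_f$, and $b\in\mathbb R^K$ such that

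$$T'T=I+\kappa B,\qquad T'b=2\mathbf e+\tfrac\kappa2B\mathbf e .$$

A rotation of attribute space makes $b$ positive. Column $0$ of $T_f$ is firm $f$'s core direction, and column $j$ overlaps slightly with rival $j$'s core direction.

In the *restricted game*, firm $f$ picks a symmetric $r_f\times r_f$ matrix $\Sigma_f$ and offers $S_f=\Sigma_fT_f'$. With $H_f=\Sigma_f^2$ and a constant $c>0$, its cost is

$$\tfrac14e'H_fe+c\kappa^3\operatorname{tr}H_f^\circ ,$$

where $^\circ$ deletes row and column $0$. Define

$$Y_f=H_f(I+H_f)^{-1},\qquad x_f=Y_fe-\tfrac12e,\qquad w_{fj}=e_{fj}'Y_fe_{fj},\qquad \alpha(w)=-\tfrac18\big(\tfrac\theta2+\chi w\big).$$

Let $Y=\operatorname{diag}(Y_f)$, and stack vectors across firms by dropping the subscript. Every strategy has $0\preceq Y_f\prec I$, so the next lemma covers arbitrarily large deviations.

***Lemma 2**: For small $\kappa$, the vectors $y_f=H_fT_f'u_f$ are the unique solution of*

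$$y=Y(a+\ell),\qquad a=\mathbf e-\tfrac\kappa2B\big(y-\tfrac12\mathbf e\big),\qquad \ell_f=\tfrac{\kappa^2}2L_fy_f, \tag{4}$$

*where $L_f=\sum_jB_{fj}Y_jB_{jf}+O(\kappa)$ is smooth in $(Y,\kappa)$. Furthermore,*

$$R_f=a_f'Y_fa_f-\ell_f'Y_f\ell_f,\qquad CS=\tfrac12(a+\ell)'Y(a+\ell)+\tfrac\kappa2y'By, \tag{5}$$

$$e'Y_fe-\tfrac14e'H_fe=\tfrac14-x_f'(I+H_f)x_f. \tag{6}$$

*Profit is*

$$\begin{aligned}\pi_f={}&\psi_f-x_f'(I+H_f)x_f+\kappa^3\Big[\sum_{j\in\mathcal N_f}\alpha(w_{jf})w_{fj}-c\operatorname{tr}H_f^\circ\Big]\\&-\kappa\,x_f'(Bx)_f+\kappa^2x'\Phi_f+\kappa^4\Psi_f .\end{aligned} \tag{7}$$

*Here $\psi_f$ does not depend on $f$'s strategy. The functions $\Phi_f,\Psi_f$ are smooth in $(Y,\kappa)$ near the compact set $\{0\preceq Y\preceq I,\ \kappa=0\}$.*

Payoffs depend only on the squares $\Sigma_f^2$, so we always represent best responses by positive semidefinite matrices. Let $\mathcal J$ be the Jacobian of the stacked own gradients $(\nabla_{\Sigma_f}\pi_f)_f$. Call an equilibrium *regular* if each firm's best response there is unique and the quadratic form of $\mathcal J$ is negative definite.

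We use two specifications. Each comes with sets $\mathcal A_f\subseteq\mathcal N_f$ of *active* coordinates.

- **(C)** The $\mathcal N_f$ are arbitrary, $\theta=-1$, $\chi=0$ and $w=\frac12$. Here $\mathcal A_f=\mathcal N_f$.
- **(S)** Each $\mathcal N_f$ contains all rivals, $\theta=1$, $\chi=-1$ and $w=1-1/(100F^2)$. Here $\mathcal A_f$ is the set of neighbours of $f$ in an arbitrary undirected graph on the firms.

In both, set $c=\alpha(w)(1-w)^2>0$. Note that in (S) the game does not depend on the graph. Let $\Sigma_f^*$ be diagonal, with entry $1$ at coordinate $0$, entries $\sqrt{w/(1-w)}$ on $\mathcal A_f$, and zeros elsewhere.

***Lemma 3**: Under (C) or (S), for all small $\kappa>0$, the restricted game has a regular equilibrium with $\operatorname{rank}\Sigma_f=1+|\mathcal A_f|$. As $\kappa\to0$, it satisfies $\Sigma_f\to\Sigma_f^*$ and $x=O(\kappa^2)$. Under (C) it is the only equilibrium.*

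***Lemma 4**: Fix $\kappa$, finitely many regular equilibria of the restricted game, and any positive tolerance. There is a nonempty open set of $(b,C_1,\dots,C_F)$, with all $C_f$ positive definite, on which each has a counterpart equilibrium in the game of Section 3. The counterpart has the same lengths and unique best responses. Its $b$, matrices $G_f$ and design costs are within the tolerance of the original ones. If the restricted game has only one equilibrium, the set can be chosen so that the counterpart is unique too.*

### 5.2 Complementary Core Directions

***Proposition 3**: Let $r_1,\dots,r_F\in\{1,\dots,F\}$ and $K\ge\sum_fr_f$. On a nonempty open set of attribute utilities and positive definite cost matrices, the design game has a unique equilibrium. In it, firm $f$'s line has length $r_f$ and $\operatorname{rank}S=\sum_fr_f$.*

*Proof*: Let $\mathcal N_f$ be any $r_f-1$ rivals of $f$, and use (C). By Lemma 3, for small $\kappa$ the restricted game has a unique equilibrium. It is regular, and each $\Sigma_f$ is invertible. Since $T$ has full column rank, $\sum_fG_f$ has rank $\sum_fr_f$.

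Now apply Lemma 4, which preserves uniqueness and lengths. The rank of $S'S=\sum_fG_f$ cannot fall under a small perturbation, and it cannot exceed the sum of the lengths. $\square$

In particular, one firm can have length $F$ once $K\ge2F-1$, and all firms can once $K\ge F^2$. Both bounds in Proposition 1(i) are sharp.

### 5.3 Substitutes

***Proposition 4**: Let $F\ge2$ and $K\ge F^2$. On a nonempty open set of attribute utilities and positive definite cost matrices, the design game has a distinct equilibrium for every undirected graph on the firms, with the following properties.*

*(i) Each firm's line has length one plus its degree in the graph.*

*(ii) The lines can be offered with exactly that many goods so that all prices and sales are positive, and any two goods of different firms are strict gross substitutes.*

*(iii) Among these $2^{F(F-1)/2}$ equilibria, one with more edges has strictly higher consumer surplus and strictly higher total surplus.*

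*Proof*: Use (S), with $\kappa$ small enough for Lemma 3 to apply to every graph. The equilibria have distinct limits and satisfy (i). We prove (ii) and (iii) in the restricted game first.

*Substitution.* Let $k_f=1+|\mathcal A_f|$. Offer $f$'s line as $O_f\Sigma_fT_f'$, where the $k_f$ rows of $O_f$ are an orthonormal basis of the range of $\Sigma_f$. These ranges converge as $\kappa\to0$, and the limit contains $e$. We can thus make $O_f$ converge, with $O_fe\to\mathbf 1/\sqrt{k_f}$.

In the limit each firm is a monopolist, with $p_f=\mathbf 1/\sqrt{k_f}$ and $q_f=p_f/2$. Prices and sales are therefore positive for small $\kappa$.

Let $J_f=\Sigma_f(I+\Sigma_f^2)^{-1}$. Expanding $M^{-1}$ around its block-diagonal part gives, for $j\ne f$,

$$\frac{\partial q_f}{\partial p_j}=-(M^{-1})_{fj}=\kappa\,O_fJ_fB_{fj}J_jO_j'+O(\kappa^2).$$

In the limit $J_f$ is diagonal. Its entry at coordinate $0$ is $\frac12$, and its other entries are $0$ or $\nu=\sqrt{w(1-w)}\le1/(10F)$. Every entry of the limit of $O_fJ_fB_{fj}J_jO_j'$ is thus at least $1/(4F)-\nu-\nu^2>0$. This proves (ii).

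*Surplus.* Since $x=O(\kappa^2)$, system (4) gives

$$y=\tfrac12\mathbf e+O(\kappa^2),\qquad a=\mathbf e+O(\kappa^3),\qquad \ell_f=\tfrac{\kappa^2}4L_fe+O(\kappa^4).$$

By (5) and (6), each profit is $\frac14+O(\kappa^3)$. Put $h_f=e'L_fe$, which tends to $(F-1)/2+w|\mathcal A_f|$.

To find $e'x_f$, move $Y_f$ in the direction $4Y_fee'Y_f$. Small moves of either sign are feasible, because $Y_fe$ lies in the range of $Y_f$. Denote derivatives along this move by dots. Then $\dot x_f=e+O(\kappa^2)$, and $\dot x_j=0$ for $j\neq f$. From (4) and $B_{ff}=0$,

$$\dot y=\dot x-\tfrac\kappa2YB\dot x+O(\kappa^2),\qquad \dot a_f=\tfrac{\kappa^2}4L_fe+O(\kappa^3).$$

By (5), $R_f-e'Y_fe$ has derivative $\frac{\kappa^2}4h_f+O(\kappa^3)$. Expression (6) has derivative $-4e'x_f+O(\kappa^4)$, because $(I+H_f)e=2e+2(I+H_f)x_f$. The remaining cost has derivative $O(\kappa^3)$. Optimality therefore gives $e'x_f=\frac{\kappa^2}{16}h_f+O(\kappa^3)$.

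Substituting in (5),

$$\begin{aligned}CS&=\tfrac12\sum_f\big(\tfrac12+e'x_f+e'\ell_f\big)+\tfrac\kappa8\mathbf e'B\mathbf e+O(\kappa^3)\\&=\tfrac F4+\tfrac\kappa8\mathbf e'B\mathbf e+\tfrac{5\kappa^2}{32}\sum_fh_f+O(\kappa^3).\end{aligned}$$

Each edge thus adds $\frac{5w}{16}\kappa^2+o(\kappa^2)$ to consumer surplus and to total surplus. This proves (iii) for small $\kappa$.

Finally, fix such a $\kappa$ and apply Lemma 4. Nearby matrices $G_f$ of the same rank can be offered with nearby goods. Properties (ii) and (iii) consist of finitely many strict inequalities, so they persist. $\square$

### 5.4 Discussion

The bracket in (7) shows why substitutes can support long lines. When $f$ aims a standby good at $j$, firm $j$ sells more along its core direction, which hurts $f$. If $j$ also has a standby good aimed at $f$, it can change its product mix. It then supplies less along the direction that overlaps with $f$'s core, which helps $f$.

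Under (S), the second effect dominates when $w_{jf}>\frac12$. Each pair of firms thus plays a coordination game, and a link forms only if both invest in it. Consumers gain at order $\kappa^2$ from a link, while profits move only at order $\kappa^3$.

The substitution in Proposition 4 is between firms. In the form used for part (ii), a firm's own goods are complements to each other.

## 6 Numerical Example

This example illustrates the pricing mechanism at fixed designs. Let $b=(16,41,33)'$. Firm 1 offers $s_1=(1,0,0)'$ and $s_3=(0,1,-1)'$. Firm 2 offers $s_2=(-1,1,0)'$. Then

$$M=\begin{pmatrix}2&-1&0\\-1&3&1\\0&1&3\end{pmatrix},\qquad\delta=\begin{pmatrix}16\\25\\8\end{pmatrix}.$$

Equation (2) gives $q=(6,6,0)'$ and $p=(10,13,2)'$, so good 3 is a standby good. The table shows the effect of withdrawing it.

| | Firm 2's price | Firm 1's revenue | Consumer surplus |
|---|---|---|---|
| With good 3 | 13.00 | 60.00 | 54.00 |
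| Without good 3 | 14.04 | 57.93 | 48.97 |

Firm 1 would pay about $2.07$ to keep a good that nobody buys. It could equally offer the goods $(s_1\pm s_3)/\sqrt2$, selling $6/\sqrt2$ units of each at prices $12/\sqrt2$ and $8/\sqrt2$. An observer would then see an ordinary two-good line.

## 7 Discussion and Conclusion

In this model a monopolist or a quantity-setting firm needs one good. One of $F$ price-setting firms may need $F$ goods, and never needs more. Restricting oligopolists to one good can therefore exclude the only equilibrium, or exclude equilibria that are better for consumers.

The equilibria we construct survive a sufficiently small launch cost per good. Best responses are unique, the set of shorter lines is closed, and profit tends to $-\infty$ as designs grow. Every shorter line therefore loses an amount bounded away from zero. With such a cost, the number of goods a firm offers equals its length.

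The upper bounds hold for all parameters. Propositions 3 and 4 hold on open sets where costs differ across firms and are very uneven across attributes. We have not determined whether identical firms can sustain long lines, or whether a line of length $F$ can occur with fewer than $2F-1$ attributes. Demand shocks and nonnegativity constraints off the equilibrium path are also outside the analysis.

## A Appendix

### A.1 Proofs

***Lemma 1.*** The matrix $\Omega_f^{-1}$ is the Schur complement of the rivals' block in $M$. By the Woodbury identity,

$$\Omega_f^{-1}=I+S_f\big[I-S_{-f}'(I+S_{-f}S_{-f}')^{-1}S_{-f}\big]S_f'=I+S_fA_f^{-1}S_f' .$$

Given the price equilibrium, set $\lambda=b-S'q$, $m_f=A_f^{-1}S_f'q_f$ and $u_f=(\lambda-m_f)/2$. Inverse demand and the first-order condition read

$$p_f=S_f\lambda-q_f,\qquad p_f=q_f+S_fm_f .$$

Hence $q_f=S_fu_f$, and (3) follows.

Conversely, given a solution of (3), the stated $q_f$ and $p_f$ satisfy inverse demand and the first-order conditions. They are therefore the price equilibrium. The formulas for $R_f$ and $CS$ follow by substitution. $\square$

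***Lemma 2.*** Here $G_f=T_fH_fT_f'$, so $G_fu_f=T_fy_f$. The Woodbury identity gives $T_f'A_f^{-1}T_f=I-\kappa^2L_f$, where

$$L_f=B_{f,-f}(I+\kappa Y_{-f}B_{-f,-f})^{-1}Y_{-f}B_{-f,f}.$$

Define $a$ and $\ell$ as in (4). Then (3) gives $T_f'\lambda=2a_f-y_f$ and $T_f'm_f=y_f-2\ell_f$. Hence

$$T_f'u_f=a_f+\ell_f-y_f,\qquad T_f'(u_f+m_f)=a_f-\ell_f .$$

Multiplying the first identity by $H_f$ gives $y_f=Y_f(a_f+\ell_f)$. Lemma 1 then gives (5). System (4) is linear in $y$, with matrix $I+O(\kappa)$, so its solution is unique and smooth. Identity (6) follows by expanding its right side, using $x_f=\frac12e-(I+H_f)^{-1}e$.

In the rest of this proof, $O(\kappa^i|x|+\kappa^k)$ denotes a term whose entries have the form $\kappa^ix'\Phi+\kappa^k\Psi$, with $\Phi,\Psi$ smooth. Let $\bar Y_f=\operatorname{diag}(\frac12,Y_f^\circ)$, so that $Y_f-\bar Y_f$ is linear in $x_f$.

The vector $\tilde y=y-\frac12\mathbf e$ solves $\tilde y=x-\frac\kappa2YB\tilde y+Y\ell$. Therefore

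$$\tilde y_j=x_j+\tfrac{\kappa^2}4\bar Y_j\sum_kB_{jk}\bar Y_kB_{kj}e+O(\kappa|x|+\kappa^3).$$

Substituting $a=\mathbf e-\frac\kappa2B\tilde y$ in (5),

$$R_f=e'Y_fe-\kappa\big(\tfrac12e+x_f\big)'(Bx)_f-\tfrac{\kappa^3}8\sum_{j\ne f}\sum_ke'B_{fj}\bar Y_jB_{jk}\bar Y_kB_{kj}e+O(\kappa^2|x|+\kappa^4).$$

Neither $(Bx)_f$ nor the summands with $k\ne f$ depend on $f$'s strategy. Since $B_{fj}e=\theta e+e_{fj}$, the summand with $k=f$ equals

$$\tfrac{\theta^3}4+\tfrac\theta2(w_{fj}+w_{jf})+\chi w_{fj}w_{jf}.$$

Subtract the cost, use (6), and collect the explicit terms that are independent of $f$'s strategy into $\psi_f$. This gives (7). $\square$

***A continuation argument.*** The next two proofs share the following step. Let a game depend on a parameter $t$, and write the symmetric matrices chosen by the firms in affine coordinates $\sigma_f$. Suppose payoffs extend smoothly to a neighbourhood of $(\sigma^*,t_0)$, after a common positive rescaling and the removal of terms independent of own strategy. Suppose also that:

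- **(a)** at $(\sigma^*,t_0)$, the own gradients vanish and the quadratic form of $\mathcal J$ is negative definite;
- **(b)** best responses exist, and they tend to $\sigma_f^*$ as $(\sigma_{-f},t)\to(\sigma_{-f}^*,t_0)$.

Choose a product of balls around $\sigma^*$ on which $\mathcal J$ remains negative definite for $t$ near $t_0$. On it, each payoff is strictly concave in own strategy, and the first-order conditions have at most one solution. The implicit function theorem provides a smooth solution $\sigma(t)$.

By (b), for $t$ near $t_0$ every best response to $\sigma_{-f}(t)$ lies in $f$'s ball. A best response maximises over all symmetric matrices, so it is a critical point, and hence equals $\sigma_f(t)$. Thus $\sigma(t)$ is a regular equilibrium, and it is the only equilibrium in the product of balls. Moreover, no other symmetric matrix in $f$'s ball has the same square, since it would be a second maximiser there.

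***Lemma 3.*** *Step 1: rescaling.* Put $\kappa=\varepsilon^2$. Describe $\Sigma_f$ by the coordinates $(\xi_f,\Lambda_f)$, where $\Sigma_fe=e+\varepsilon^3\xi_f$ and $\Lambda_f=\Sigma_f^\circ$. Then

$$x_f=\tfrac{\varepsilon^3}2(I+\Sigma_f^2)^{-1}(I+\Sigma_f)\xi_f,\qquad x_f'(I+H_f)x_f=\kappa^3\,\xi_f'Q(\Sigma_f)\xi_f,$$

where $Q(\Sigma)=\frac14(I+\Sigma)^2(I+\Sigma^2)^{-1}$. Note that $Q(\Sigma)\succeq\frac14I$ when $\Sigma\succeq0$.

By (7), $(\pi_f-\psi_f)/\kappa^3$ extends smoothly to $\varepsilon=0$ on every bounded set of coordinates. Its value there is

$$\Pi_f=-\xi_f'Q\big(\operatorname{diag}(1,\Lambda_f)\big)\xi_f+g_f(W_f),$$

$$g_f(W)=\sum_{j\in\mathcal N_f}\alpha(w_{jf})W_{jj}-c\operatorname{tr}\big[(I-W)^{-1}-I\big],$$

with $W_f=\Lambda_f^2(I+\Lambda_f^2)^{-1}$ and $w_{fj}=(W_f)_{jj}$. Let $\sigma^*$ be the profile with $\xi_f=0$ and $\Lambda_f=(\Sigma_f^*)^\circ$.

*Step 2: best responses in the limit game.* Consider strategies with $\Lambda_f\succeq0$. A best response has $\xi_f=0$. The map $\Lambda_f\mapsto W_f$ is a bijection onto $\{0\preceq W\prec I\}$, where $g_f$ is strictly concave.

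At $\sigma^*$ the gradient of $g_f$ is diagonal. Its active entries are $\alpha(w)-c/(1-w)^2=0$. Its inactive entries, which occur only under (S), equal $-\beta$, with $\beta=c+\frac1{16}>0$. No feasible direction therefore increases $g_f$, and $\sigma_f^*$ is the unique best response to $\sigma_{-f}^*$. Under (C), $\alpha$ is constant, so $\sigma_f^*$ is the unique best response to every profile.

*Step 3: condition (a).* By Step 2, $\sigma_f^*$ also maximises $\Pi_f$ over all symmetric $\Lambda_f$, because $Q\succeq0$ and $W_f$ depends only on $\Lambda_f^2$. So the own gradients vanish at $\sigma^*$.

The $\xi$ coordinates contribute a separate negative definite block to $\mathcal J$. Now move each $\Lambda_f$ linearly in a direction $\Delta_f$, and let $P_f$ project onto the inactive coordinates. The own second derivative of $\Pi_f$ is

$$-2c\sum_{i,k\in\mathcal N_f}\frac{(\dot W_f)_{ik}^2}{(1-w_{fi})^2(1-w_{fk})}-2\beta\,\big\|(I+\Lambda_f^2)^{-1/2}\Delta_fP_f\big\|^2. \tag{8}$$

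This is negative whenever $\Delta_f\ne0$. If $\Delta_fP_f\ne0$, the second term is negative. Otherwise $\Delta_f$ is supported on the active block, where $\Lambda_f$ is a positive multiple of the identity. Then $\dot W_f$ is a nonzero multiple of $\Delta_f$, and the first term is negative.

The cross-firm terms in the quadratic form of $\mathcal J$ sum to $-\frac\chi8\sum_f\sum_{j\neq f}\dot w_{fj}\dot w_{jf}$. They vanish under (C). Under (S), their absolute value is at most $\frac18\sum_{f}\sum_{j\ne f}\dot w_{fj}^2$, and $\dot w_{fj}=0$ on inactive coordinates. Each active $\dot w_{fj}^2$ appears in (8) with a coefficient of absolute value

$$\frac{2c}{(1-w)^3}=\frac{2w-1}{8(1-w)}>\frac18 .$$

Hence the quadratic form is negative definite.

*Step 4: condition (b).* Best responses exist, since revenue is bounded and cost is coercive. A best response does at least as well as $\Sigma_f=ee'$, for which $x_f$, $H_f^\circ$ and all $w_{fj}$ vanish. By (7) and $2\kappa^2\|x\|\le\kappa\|x\|^2+\kappa^3$, it satisfies

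$$x_f'(I+H_f)x_f+c\kappa^3\operatorname{tr}H_f^\circ\le c_1\big(\kappa\|x\|^2+\kappa^3\big), \tag{9}$$

with $c_1$ independent of the strategies and of small $\kappa$. The first term on the left is at least $\|x_f\|^2$, and also at least $\kappa^3\|\xi_f\|^2/4$. In addition, $\operatorname{tr}H_f^\circ\ge\|\Lambda_f\|^2$.

If the rivals' coordinates are bounded, then $\|x_{-f}\|^2=O(\kappa^3)$. Inequality (9) then gives $\|x_f\|^2=O(\kappa^3)$, and in turn bounds $(\xi_f,\Lambda_f)$. Any limit point of best responses as $\varepsilon\to0$ has $\Lambda_f\succeq0$ and maximises $\Pi_f$. Step 2 now gives (b).

The continuation argument yields a regular equilibrium that is smooth in $\varepsilon$. In particular $\xi=O(\varepsilon)$, so $x=O(\kappa^2)$ and $\Sigma_f\to\Sigma_f^*$.

*Step 5: ranks.* By continuity, $\operatorname{rank}\Sigma_f\ge\operatorname{rank}\Sigma_f^*$ for small $\varepsilon$. Suppose the inequality is strict along a sequence $\varepsilon\to0$. Then $\Sigma_f$ has a nonzero eigenvalue $\mu\to0$, with unit eigenvector $z$. From $(\mu-1)z'e=\varepsilon^3z'\xi_f$ we get $z'e=O(\varepsilon^3)$.

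The matrix $\Sigma_f-2\mu zz'$ has the same square as $\Sigma_f$, and its coordinates differ by $O(\mu)$. This contradicts the last conclusion of the continuation argument.

*Step 6: uniqueness under (C).* At any equilibrium, summing (9) over firms gives $\|x\|^2=O(\kappa^3)$. All equilibria thus have uniformly bounded coordinates. Their limit points as $\varepsilon\to0$ are equilibria of the limit game, and so equal $\sigma^*$ by Step 2. For small $\kappa$, every equilibrium therefore lies in the product of balls, which contains only one. $\square$

***Lemma 4.*** Consider a family of games with parameter $t=(b,\Theta_1,\dots,\Theta_F)$, where each $\Theta_f$ is a $K\times K$ matrix. Firm $f$ chooses a symmetric $K\times K$ matrix $\hat\Sigma_f$, offers $S_f=\hat\Sigma_f\Theta_f'$, and pays $\operatorname{tr}(E_f\hat\Sigma_f^2)$, where

$$E_f=\operatorname{diag}\big(\tfrac14,\ c\kappa^3I_{r_f-1},\ I_{K-r_f}\big).$$

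Payoffs are smooth in the strategies and in $t$. If every $\Theta_f$ is invertible, every $G_f\succeq0$ is available. The game is then that of Section 3, with $C_f=2(\Theta_fE_f^{-1}\Theta_f')^{-1}$.

Let $t_0$ consist of the original $b$ and $\Theta_f=[T_f\ \ 0]$. Write

$$\hat\Sigma_f=\begin{pmatrix}\Sigma_f&U_f\\U_f'&V_f\end{pmatrix}.$$

At $t_0$, firm $f$ earns its restricted profit at $H_j=\Sigma_j^2+U_jU_j'$, $j=1,\dots,F$, minus $\|U_f\|^2+\|V_f\|^2$. Best responses and equilibria are therefore those of the restricted game, with $U_f=0$ and $V_f=0$.

Regular equilibria remain regular. The new coordinates enter only quadratically, so they add separate diagonal blocks to $\mathcal J$. These blocks are negative definite, because adding $U_fU_f'$ to an optimal $H_f$ cannot raise restricted profit.

Near $t_0$, best responses exist and are uniformly bounded, since revenue is at most $\|b\|^2/4$ and $E_f\succ0$. Their limit points are best responses at $t_0$, which gives (b). The continuation argument now extends each of the given equilibria continuously to all $t$ near $t_0$.

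Ranks cannot fall near $t_0$. They cannot rise either, since reversing the sign of a small nonzero eigenvalue would give a second nearby matrix with the same square. If the equilibrium at $t_0$ is unique, boundedness forces all equilibria to converge to it as $t\to t_0$. Uniqueness then persists.

Finally, invertible matrices are open and dense, and $\Theta\mapsto2(\Theta E_f^{-1}\Theta')^{-1}$ is an open map from them onto the positive definite matrices. A small neighbourhood of $t_0$ thus yields the required nonempty open set of $(b,C_1,\dots,C_F)$. $\square$
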